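# How Much Instability Does a Planner Need? The Regret Frontier of Markov Matching Markets

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Markov matching markets of Min et al. (2022), both the planner's regret and the agents' cumulative instability can be kept to order $\sqrt K$ over $K$ episodes. We ask how far the second bound can be improved without losing the first. To isolate this question, we show the planner an exactly stable outcome at every step, so that zero instability is available for free. For $d$-dimensional linear features and an instability budget $S$, we prove that the minimax planner's regret is
$$\sqrt K+\frac{K^{1-2/(d-2)}}{1+S}$$
up to logarithmic factors, for fixed $d\ge3$, horizon and agent sets. Perfect stability is therefore compatible with $\sqrt K$ regret exactly when $d\le6$. For markets with many features, horizon $H$ and $n$ agents on the short side, we show that the rate is $d^3H^2nK/S$ over a wide range of budgets. This last lower bound also holds in the original model, for every large $K$.

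## 1 Introduction

A matching platform does more than pair its users. It also sets the conditions under which they meet, and it has to learn which conditions are good. Min et al. (2022) formalize this as a *Markov matching market*. A planner steers a context that determines the utilities of two sets of agents, and a matching with transfers is implemented at every step. The *planner's regret* measures the welfare lost through poor steering. The *agents' regret* is the total Subset Instability of the implemented outcomes (Jagadeesan et al., 2021). With linear features, Min et al. bound both by $\sqrt K$, up to logarithms and size parameters, using one optimistic algorithm.

That analysis suggests that the two goals are aligned, and that instability arises only because the stable outcome is unknown. We show that it has a second cause. Suppose that the agents know their utilities and can reach a stable outcome by themselves. The planner may still have to override them, because a stable market hides the data that the planner needs.

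Ride-hailing gives an example. Suppose that a certain kind of trip is worthwhile only under a narrow range of service configurations. Under all other configurations no driver and rider agree to make it, so the platform cannot tell whether it is getting closer. If the platform arranges a few such trips at a loss, it can measure the loss and extrapolate. Subset Instability is the subsidy needed to make the agents accept those trips.

Finding the exchange rate between the two regrets raises two difficulties. First, a freely clearing market gives exact comparisons between matchings, while an override gives noisy numerical values. An optimal learner has to combine both kinds of data. Second, a planner with a small budget cannot afford to test all of its optimistic estimates, so optimism alone does not suffice.

Our algorithm overrides the market only until the utilities are known coarsely. It then predicts which matching the agents will form, plans as if the prediction were correct, and tests the prediction on a small set of near-optimal actions. The size of this set is governed by the approximation of convex bodies by polytopes, which produces the exponent $2/(d-2)$.

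Our contributions are the following.

- We prove matching lower and upper bounds on the planner's regret for every instability budget, in markets of fixed size with unknown transitions. For $d>6$, regret of order $\sqrt K$ requires instability of order $K^{1/2-2/(d-2)}$, and this much suffices.
- For markets with many features, we determine the dependence on all parameters, namely $d^3H^2nK/S$.
- In the original model, we show that the two worst-case regrets of any learner have product $\Omega(d^3H^2nK)$, unless the planner's regret is linear.

## 2 Related Work

The closest work is Min et al. (2022), which proves upper bounds only. Jagadeesan et al. (2021) prove a lower bound on instability in static markets. It comes from not knowing the stable outcome, so it vanishes once that outcome is revealed. For non-transferable utilities, Cen and Shah (2021) study the compatibility of stability and regret, Lin et al. (2026) give contextual regret bounds, and Xu et al. (2026) describe how regret can be divided among players. These models have no planner controlling the context. We know of no earlier trade-off between the planner's regret and the agents' regret.

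Incentivized exploration also concerns agents who resist informative actions (Frazier et al., 2014; Sellke, 2023; Schiffer and Sellke, 2025). Scheid et al. (2024) consider an informed agent whom a principal pays. In our problem the planner's action is unrestricted, and the agents censor the feedback on it. With a single pair of agents and $S=0$, the problem becomes a ReLU bandit. Our first lower bound starts from the hidden spherical cap that Dong et al. (2021) use for such bandits; see also Rajaraman et al. (2023). Our second starts from the hypercube construction for linear bandits (Lattimore and Szepesvári, 2020, Chapter 24). The dependence on the budget and the matching upper bounds are new.

Our algorithms use several known tools. Gollapudi et al. (2021) learn from revealed optimal choices by cutting planes. The test sets are the kernels of Agarwal et al. (2004), which build on Dudley (1974). We sample them with inverse-gap probabilities, in the spirit of Abe and Long (1999). The corruption-robust regression is that of He et al. (2022). The second algorithm separates the design from the noise as in Auer (2002), and uses an induction over phases like that of Simchi-Levi and Xu (2022).

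## 3 Preliminaries

### 3.1 Markov Matching Markets

We use the linear model of Min et al. (2022). The context set $\mathcal C$ and the planner's action set $\Upsilon$ are finite but arbitrarily large. The agent sets are $I$ and $J$, with $n=|I|\le|J|$. To lighten notation, they are the same at every step.

Each of $K$ episodes starts at a fixed context $C_1$. At step $h\in[H]$ the planner sees $C_h$, chooses $e_h\in\Upsilon$, and implements an *outcome* $(X_h,\tau_h)$. This is a matching, possibly empty, together with transfers that sum to zero. The planner then observes noisy utilities of the matched agents. Unmatched agents have utility zero.

Write $z=(C,e)$. There are known features $\psi(z),\phi(i,j)\in\mathbb R^d$, and we put $\Phi(z,i,j)=\psi(z)\otimes\phi(i,j)$. The utilities of the two sides and the transitions are
$$u_h=\langle\Phi,\theta_h\rangle,\qquad v_h=\langle\Phi,\gamma_h\rangle,\qquad \mathbb P_h(C'\mid z)=\langle\psi(z),\mu_h(C')\rangle\qquad(h\in[H]),$$
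where $\theta_h,\gamma_h,\mu_h$ are unknown.

**Assumption 3.1.** We have $\|\psi\|,\|\phi\|,|u_h|,|v_h|\le1$ and $\|\theta_h\|,\|\gamma_h\|\le d$. Also, $\|\sum_{C}f(C)\mu_h(C)\|\le\sqrt d$ whenever $|f|\le1$. The noise variables are centered, 1-subgaussian, and independent of each other and of all other randomness.

The *surplus* of a pair is $u_h+v_h$. With $\vartheta_h=\theta_h+\gamma_h$, define
$$a(z,X)=\sum_{(i,j)\in X}\Phi(z,i,j),\qquad w_h(z,X)=\langle a(z,X),\vartheta_h\rangle,\qquad \bar r_h(z)=\max_Xw_h(z,X).$$

An outcome is *stable* if every net utility is nonnegative and no pair has a surplus above the sum of its two net utilities. Stable outcomes exist, and their matchings have maximum weight (Shapley and Shubik, 1971). The *Subset Instability* $\mathrm{SI}$ of an outcome is the maximum, over all sets of agents, of the best matching weight within the set minus the set's total net utility.

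**Lemma 3.2.** Fix $h$, $z$ and an outcome $(X,\tau)$.

1. We have $\mathrm{SI}\ge\bar r_h(z)-w_h(z,X)$, and $\mathrm{SI}=0$ if the outcome is stable.
2. If the outcome is stable for utilities $\tilde u\ge u_h$ and $\tilde v\ge v_h$, with matching weights $\tilde w$, then $\mathrm{SI}\le\tilde w(z,X)-w_h(z,X)$.
3. If the outcome is stable for utilities within $r$ of the true ones, then $\mathrm{SI}\le4nr$.

Parts 1 and 2 are from Jagadeesan et al. (2021); see also Proposition B.3 and Lemma D.1 of Min et al. (2022). Part 3 holds because each of the two terms in the definition changes by at most $2nr$.

Let $\bar V_h^\star$ and $\bar Q_h^\star$ be the optimal value functions for the rewards $\bar r_h$. Put $\mathrm{gap}_h(C,e)=\bar V_h^\star(C)-\bar Q_h^\star(C,e)$. The expected regrets of the planner and of the agents are
$$R^P=\mathbb E\sum_{k}\Big[\bar V_1^\star(C_1)-\sum_h\bar r_h(z_h^k)\Big]=\mathbb E\sum_{k,h}\mathrm{gap}_h(z_h^k),\qquad R^M=\mathbb E\sum_{k,h}\mathrm{SI}_h^k .$$
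The total welfare regret lies between $R^P$ and $R^P+R^M$.

### 3.2 Markets That Can Clear Themselves

**Definition 3.3 (Stability oracle).** After choosing $e_h$, the planner is shown an outcome that is stable for the true utilities at $z_h$. This outcome is a fixed function of $(h,z_h)$ and is part of the unknown instance. The planner may implement it, which we call *clearing*, or implement an outcome of its own, which we call *forcing*.

A learner is given the features and $K$. It has *budget* $S$ if $R^M\le S$ on every instance. Let $\mathcal R(K,S)$ be the infimum of the worst-case $R^P$ over learners with the oracle and budget $S$, for given $d,H,I,J$. A learner that always clears has budget $0$. Since the oracle can be ignored, lower bounds on $\mathcal R$ also apply to the original model.

## 4 Method: Forcing, Predicting and Testing

The algorithm has one tuning parameter $\Delta>0$. Set
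$$D=d^2,\quad \iota=\log K,\quad \delta=K^{-3},\quad p=\max\Big\{2,\frac{d-2}2\Big\},\quad \epsilon=\Delta K^{-1/p},\quad G=\sqrt K+K\epsilon .$$
Each step $h$ keeps its own copy of the objects below, and we drop the index $h$.

### 4.1 When to Force

Let $\Sigma=n\mathbf I+\sum\Phi\Phi^\top$, summed over the pairs matched in earlier forced steps. Let $\hat\theta,\hat\gamma$ be the corresponding ridge estimates. With $\beta=\sqrt{D\log(1+K)+2\log(1/\delta)}+d\sqrt n$, define
$$\tilde u=\big(\langle\Phi,\hat\theta\rangle\big)_{[-1,1]}+3\beta\|\Phi\|_{\Sigma^{-1}},\qquad b(z,X)=8\beta\sum_{(i,j)\in X}\|\Phi(z,i,j)\|_{\Sigma^{-1}},$$
where the subscript $[-1,1]$ denotes truncation. Define $\tilde v$ in the same way from $\hat\gamma$. Let $\tilde w$ be the resulting matching weights, and let $(\tilde X(z),\tilde\tau(z))$ be stable for $(\tilde u,\tilde v)$.

Call $z$ *forced* if $b(z,\tilde X(z))>\Delta$, and *cleared* otherwise. Put $b^+(z)=b(z,\tilde X(z))$ for forced $z$, and $b^+(z)=0$ for cleared $z$.

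### 4.2 Predicting the Agents' Matching

Let $\eta=\epsilon/(8nD)$. We maintain an ellipsoid $\mathcal E\subset\mathbb R^D$ with center $\hat\vartheta$. Initially it is the ball of radius $2d+\eta$ about the origin. For cleared $z$, the candidate matchings are
$$\mathcal X(z)=\{X:\ \tilde w(z,X)-b(z,X)\ge\tilde w(z,\tilde X(z))-2\Delta\}.$$
This set contains $\tilde X(z)$. The prediction $\hat X(z)$ maximizes $\langle a(z,X),\hat\vartheta\rangle$ over $\mathcal X(z)$. For forced $z$, put $\hat X(z)=\tilde X(z)$.

When the market clears at $z$ with matching $X^\star$, we replace $\mathcal E$ by the ellipsoid of least volume containing
$$\mathcal E\cap\{x:\ \langle a(z,X^\star)-a(z,\hat X(z)),x\rangle\ge-2n\eta\}.\tag{1}$$

### 4.3 Value Estimation

Let $x(z)=(a(z,\hat X(z)),\psi(z))$. Let $x_k$ be its value when step $h$ of episode $k$ is played. Let $y_k$ be the sum of all utilities observed in steps $h,\dots,H$ of that episode. Starting from $\Lambda_1=(n+1)^2\mathbf I$, set
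$$\kappa_k=\|x_k\|_{\Lambda_k^{-1}},\quad \alpha_k=\min\Big\{1,\frac1{B_h\kappa_k}\Big\},\quad \Lambda_{k+1}=\Lambda_k+\alpha_kx_kx_k^\top,\quad \hat\omega_k=\Lambda_k^{-1}\sum_{t<k}\alpha_tx_ty_t .$$
The estimate used in episode $k$ is
$$Q(z)=\langle x(z),\hat\omega_k\rangle+\beta_V\|x(z)\|_{\Lambda_k^{-1}}+b^+(z).$$
Here $\beta_V=c_1\sqrt\iota$ and $B_h=(c_0\iota^2)^{H-h+1}G$. The constants $c_0,c_1\ge1$ depend only on $d,H,I,J$ and are fixed in the proofs.

### 4.4 Testing the Prediction

At context $C$, let $g(e)=\max_{e'}Q(C,e')-Q(C,e)$. For $m=1,\dots,\lceil\log_2(2\Delta/\epsilon)\rceil$, put $\epsilon_m=2^m\epsilon$, so that $\epsilon_m<4\Delta$. For matchings $X,X'$, define
$$A_m(X,X')=\{e:\ g(e)\le\epsilon_m,\ (C,e)\text{ is cleared},\ X\in\mathcal X(C,e),\ \hat X(C,e)=X'\}.$$

Transition probabilities sum to one, so all vectors $\psi(z)$ lie in an affine space of dimension $d-1$. By Lemma C.2, the features of $A_m(X,X')$ have a kernel of accuracy $\epsilon_m/(16\Delta)$ and size at most a constant times $(\Delta/\epsilon_m)^p$. The *test set* $T_m$ contains one action of $A_m(X,X')$ for each point of this kernel, for all $X,X'$. It also contains one action with $g=0$.

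> **Algorithm 1.** At step $h$ of each episode:
> 1. For each $m$, with probability $2^{-m}$ play a uniformly random element of $T_m$. With the remaining probability, play an action with $g=0$.
> 2. If $z$ is forced, implement $(\tilde X(z),\tilde\tau(z))$ and update $\Sigma,\hat\theta,\hat\gamma$. Otherwise clear the market and update $\mathcal E$ by (1).
>
> After the episode, update the regressions of Section 4.3.

## 5 Theoretical Results

### 5.1 Markets of Fixed Size

**Theorem 5.1 (Lower Bound).** For all $d\ge3$, $H$, $I$, $J$, $K$ and $S\ge0$,
$$\mathcal R(K,S)\ge2^{-11}\Big(\sqrt K+\frac{K^{1-2/(d-2)}}{1+S}\Big).$$

**Theorem 5.2 (Upper Bound).** For all $d\ge3$, $H$, $I$, $J$, there is a constant $c'$ such that, for all $K\ge3$ and $S\ge0$,
$$\mathcal R(K,S)\le c'(\log K)^{2H+4}\Big(\sqrt K+\frac{K^{1-2/(d-2)}}{1+S}\Big).$$

With budget $S=K^s$, $s\ge0$, the optimal regret exponent is thus $\max\{\frac12,\,1-\frac2{d-2}-s\}$. For $d\le6$ the planner never needs to override the market. For $d>6$, the agents' exponent $1/2$ of Min et al. can be lowered by exactly $2/(d-2)$ before the planner's exponent rises. So in high dimension, revealing the stable outcome removes very little of the instability.

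The constant $c'$ does not depend on $|\mathcal C|$ or $|\Upsilon|$. It does grow at least exponentially in the other parameters, and we make no claim of computational efficiency.

### 5.2 Case Study: Markets with Many Features

We next track all parameters. Here $\tilde{\mathcal O}$ and $\tilde\Theta$ hide only absolute constants and absolute powers of $\log(2dH|J|K)$.

**Theorem 5.3 (Lower Bound, Many Features).** There is an absolute constant $c>0$ with the following property. Let $H\ge2$, $d\ge1/c$, $|J|\ge d$ and $K\ge16d$. Suppose that either there is no oracle, or $K\le e^{cd}$. Then every learner with budget $S$ has, on some instance,
$$R^P\ge c\,HnK\min\{1,\ d^3H/S\}.$$

The case without an oracle is the model of Min et al. There, any learner whose worst-case planner's regret is below $cHnK$ has worst-case regrets whose product is at least $c\,d^3H^2nK$.

**Theorem 5.4 (Upper Bound, Many Features).** There is $S_0=\tilde{\mathcal O}(d^3Hn)$ such that, for all $S\ge S_0$,
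$$\mathcal R(K,S)\le\tilde{\mathcal O}\Big(\frac{d^3H^2nK}{S}+n(dH)^{5/2}\sqrt K\Big).$$

Under the conditions of Theorem 5.3 with $K\le e^{cd}$, the two theorems give $\mathcal R(K,S)=\tilde\Theta(d^3H^2nK/S)$ for all $S_0\le S\le\sqrt{dK/H}$.

## 6 Proof Sketch

### 6.1 The Lower Bounds

In Theorem 5.1, one pair has positive surplus at exactly one of $4K$ actions on a sphere. Under clearing, these actions can only be tried one at a time. We scale the utilities by about $1/(1+S)$, so that the forced matches allowed by the budget reveal almost nothing.

Theorem 5.3 embeds about $Hd$ independent problems in one market. Each needs about $d^2/\varepsilon^2$ forced matches, and each match costs about $\varepsilon$. A budget much smaller than $Hd^3/\varepsilon$ therefore leaves regret of order $Hn\varepsilon$ per episode.

### 6.2 Proof Sketch of Theorem 5.2

In this subsection and in Appendices A.2 and B, $\lesssim$ hides factors that depend only on $d,H,I,J$, and not on $c_0$. We assume $\Delta\ge K^{-1/2}$ and fix a step $h$. Quantities evaluated at $z_k=z_h^k$ are those in use during episode $k$.

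Let $\mathcal G_k$ be the event that $\|\hat\theta-\theta\|_\Sigma\le\beta$ and $\|\hat\gamma-\gamma\|_\Sigma\le\beta$ at the start of episode $k$. By Lemma C.1, $\mathcal G=\bigcap_k\mathcal G_k$ has probability at least $1-2\delta$. Put $\Gamma=128\beta^2nD\log(1+K)$.

**Lemma 6.1 (Cost of Forcing; proof in B.1).** We always have $\sum_kb^+(z_k)\le\Gamma/\Delta$, and nothing is forced if $\Delta\ge\Gamma$. On $\mathcal G_k$ the following hold.

- At forced $z$, we have $\bar r(z)-w(z,\tilde X(z))\le\mathrm{SI}\le b^+(z)$.
- At cleared $z$, the set $\mathcal X(z)$ contains every maximum-weight matching, and all its members have weight at least $\bar r(z)-2\Delta$.

The prediction error is $\mathrm{err}(z)=\bar r(z)-w(z,\hat X(z))$ for cleared $z$, and $\mathrm{err}(z)=0$ for forced $z$. On $\mathcal G_k$ it lies in $[0,2\Delta]$. Call episode $k$ a *surprise* if $\mathrm{err}(z_k)\ge\epsilon/2$.

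**Lemma 6.2 (Few Surprises; proof in B.2).** On $\mathcal G$, the number of surprises is $\lesssim\iota$.

Prediction errors matter when they hide a good action. At the context $C$ of episode $k$, we measure this by $f_k=\max_e[\mathrm{err}(C,e)-g(e)]$. Let $q_k$ be the probability of a surprise, given the history just before the action is drawn.

**Lemma 6.3 (Tests Find Hidden Value; proof in B.3).** On $\mathcal G_k$, we have $f_k\lesssim\epsilon+K\epsilon\,q_k$.

Finally, the losses of later steps act as a corruption of the regression at step $h$. Define
$$L_l=\sum_k\big[\mathrm{gap}_l(z_l^k)+\bar r_l(z_l^k)-w_l(z_l^k,X_l^k)\big],\qquad \omega=\Big(\vartheta_h,\ \sum_C\bar V^\star_{h+1}(C)\mu_h(C)\Big).$$

**Lemma 6.4 (Value Estimates; proof in B.4).** We always have $\sum_k\kappa_k\lesssim\iota B_h$. With probability at least $1-\delta$, the following implication holds: if $\sum_k\mathrm{err}(z_k)+\sum_{l>h}L_l\le B_h$, then $\|\hat\omega_k-\omega\|_{\Lambda_k}\le\beta_V$ for all $k$.

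Theorem 5.2 follows from these lemmas by backward induction on $h$.

### 6.3 Proof Sketch of Theorem 5.4

For a fixed pair of agents, $\Phi$ ranges over a $d$-dimensional subspace. Confidence radii of order $\sqrt d$ therefore suffice, provided that the design does not depend on the noise. We arrange this by working in phases. Forcing until the accuracy reaches $\Delta$ then costs $\tilde{\mathcal O}(d^3Hn/\Delta)$ in instability, and leaves regret of order $HK\Delta$.

## 7 Conclusion

Instability supplies the planner with data that a stable market withholds. We have determined how much of it is needed, both for markets of fixed size and for markets with many features. The optimal dependence on the market size between these two regimes remains open. We also leave open whether the whole product bound of Theorem 5.3 can be attained without the oracle, wherever the budget is feasible.

## References

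Abbasi-Yadkori, Y., Pál, D. and Szepesvári, C. (2011). Improved algorithms for linear stochastic bandits. *NeurIPS*.

Abe, N. and Long, P. (1999). Associative reinforcement learning using linear probabilistic concepts. *ICML*.

Agarwal, P., Har-Peled, S. and Varadarajan, K. (2004). Approximating extent measures of points. *Journal of the ACM* 51.

Auer, P. (2002). Using confidence bounds for exploitation-exploration trade-offs. *JMLR* 3.

Bland, R., Goldfarb, D. and Todd, M. (1981). The ellipsoid method: A survey. *Operations Research* 29.

Cen, S. and Shah, D. (2021). Regret, stability and fairness in matching markets with bandit learners. arXiv:2102.06246.

Dong, K., Yang, J. and Ma, T. (2021). Provable model-based nonlinear bandit and reinforcement learning: Shelve optimism, embrace virtual curvature. *NeurIPS*.

Dudley, R. (1974). Metric entropy of some classes of sets with differentiable boundaries. *Journal of Approximation Theory* 10.

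Frazier, P., Kempe, D., Kleinberg, J. and Kleinberg, R. (2014). Incentivizing exploration. *EC*.

Gollapudi, S., Guruganesh, G., Kollias, K., Manurangsi, P., Paes Leme, R. and Schneider, J. (2021). Contextual recommendations and low-regret cutting-plane algorithms. arXiv:2106.04819.

He, J., Zhou, D., Zhang, T. and Gu, Q. (2022). Nearly optimal algorithms for linear contextual bandits with adversarial corruptions. *NeurIPS*.

Jagadeesan, M., Wei, A., Wang, Y., Jordan, M. and Steinhardt, J. (2021). Learning equilibria in matching markets from bandit feedback. arXiv:2108.08843.

Jin, C., Yang, Z., Wang, Z. and Jordan, M. (2020). Provably efficient reinforcement learning with linear function approximation. *COLT*.

Lattimore, T. and Szepesvári, C. (2020). *Bandit Algorithms*. Cambridge University Press.

Lin, S., Mauras, S., Perchet, V. and Merlis, N. (2026). Adaptive bandit algorithms for contextual matching markets. arXiv:2605.28290.

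Min, Y., Wang, T., Xu, R., Wang, Z., Jordan, M. and Yang, Z. (2022). Learn to match with no regret: Reinforcement learning in Markov matching markets. arXiv:2203.03684.

Rajaraman, N., Han, Y., Jiao, J. and Ramchandran, K. (2023). Statistical complexity and optimal algorithms for non-linear ridge bandits. arXiv:2302.06025.

Scheid, A., Tiapkin, D., Boursier, E., Capitaine, A., El Mhamdi, E., Moulines, E., Jordan, M. and Durmus, A. (2024). Incentivized learning in principal-agent bandit games. arXiv:2403.03811.

Schiffer, B. and Sellke, M. (2025). Geometry meets incentives: Sample-efficient incentivized exploration with linear contexts. arXiv:2506.01685.

Sellke, M. (2023). Incentivizing exploration with linear contexts and combinatorial actions. arXiv:2306.01990.

Shapley, L. and Shubik, M. (1971). The assignment game I: The core. *International Journal of Game Theory* 1.

Simchi-Levi, D. and Xu, Y. (2022). Bypassing the monster: A faster and simpler optimal algorithm for contextual bandits under realizability. *Mathematics of Operations Research* 47.

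Xu, L., Ma, G., Weng, P. and Xia, Z. (2026). Exact regret frontiers and externality scheduling in centralized serial-dictatorship bandits. arXiv:2609.19963.

## A Proof of the Main Theory

In the lower bounds the noise is standard Gaussian, and $u=v$ equals half the surplus. We write $u=\psi^\top\Theta\phi$ for a $d\times d$ matrix $\Theta$. Standard basis vectors are denoted $\mathbf e_t$.

### A.1 Proof of Theorem 5.1

We use a single context. All utilities vanish after step 1. One distinguished pair has $\phi=\mathbf e_1$. All other pairs have $\phi=0$, and the oracle never matches them. "Action" below means the action at step 1.

**The first term.** Take two actions, with features $\mathbf e_1$ and $\mathbf e_2$, and let $\mu_h=\mathbf e_1+\mathbf e_2$. In instance $s\in\{1,2\}$, the distinguished pair has $u=v=\frac12+\varepsilon\mathbf 1\{e=s\}$, where $\varepsilon=1/(2\sqrt K)$. In both instances the oracle matches this pair with zero transfers.

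The two transcript laws have KL divergence at most $K\varepsilon^2=1/4$. By Pinsker's inequality, their total variation distance is at most $1/2$. A wrong action costs $2\varepsilon$, so the two regrets sum to at least $\varepsilon K$. Hence $\mathcal R\ge\sqrt K/4$.

**The second term.** Let $r=(4K)^{-1/(d-2)}$. By volume, a maximal $r$-separated subset of the unit ball of $\mathbb R^{d-2}$ has at least $4K$ points. Lifting $4K$ of them to a hemisphere gives an $r$-separated set $\Upsilon$ of unit vectors in $\mathbb R^{d-1}$. With $\zeta=r^2/4$, distinct $e,s\in\Upsilon$ satisfy $\langle e,s\rangle\le1-2\zeta$.

Let $\psi(e)=(1,e)/\sqrt2$, $\mu_h=\sqrt2\,\mathbf e_1$ and $\lambda=1/(8(1+S))$. In instance $s\in\Upsilon$, the distinguished pair has surplus
$$\lambda\big(\langle e,s\rangle-1+\zeta\big).$$
In instance $0$, it has surplus $-\lambda$. All these instances satisfy Assumption 3.1. The surplus is negative, and the oracle returns the empty outcome, except at $e=s$ in instance $s$. There the surplus is $\lambda\zeta$.

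Let $P_0$ and $P_s$ be the transcript laws. Let $P_s'$ be the law with the utilities of instance $s$ and an oracle that always returns the empty outcome. Let $F_s$ be the event that $s$ is never played. The experiments defining $P_s$ and $P_s'$ agree until $s$ is first played, so $P_s(F_s)=P_s'(F_s)$.

At most $K$ of the $4K$ actions are played, so some $s$ has $P_0(F_s)\ge3/4$. In instance $0$, each match of the distinguished pair has $\mathrm{SI}\ge\lambda$. The expected number of such matches is therefore at most $S/\lambda$. Each gives two observations, whose means under $P_0$ and $P'_s$ differ by at most $\lambda$. Thus
$$\mathrm{KL}(P_0\|P_s')\le\lambda^2\cdot S/\lambda\le1/8 .$$
Pinsker's inequality gives $P_s(F_s)\ge1/2$. On instance $s$, it follows that
$$R^P\ge\frac{\lambda\zeta K}2\ge2^{-10}\,\frac{K^{1-2/(d-2)}}{1+S}.$$
Averaging the two lower bounds completes the proof. ∎

### A.2 Proof of Theorem 5.2

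We may assume that $K$ exceeds a constant depending on $d,H,I,J$. For smaller $K$, always clearing suffices. Run Algorithm 1 with
$$\Delta=2H\Gamma/\min\{S,\sqrt K\}\ \text{ if }S\ge2,\qquad \Delta=2H\Gamma\ \text{ if }S<2.$$
Then $\Gamma/\Delta\le\sqrt K$ and $K^{-1/2}\le\Delta\le K\epsilon$. Since $\Gamma\lesssim\iota^2$,
$$G\lesssim\iota^2\Big(\sqrt K+\frac{K^{1-2/(d-2)}}{1+S}\Big).\tag{2}$$

**The budget.** If $S<2$, nothing is forced and $R^M=0$. Otherwise, Lemmas 6.1 and 3.2(3) give
$$R^M\le H\Gamma/\Delta+2H\delta\cdot KH\cdot4n(2+3\beta)\le S/2+1\le S.$$

**Three sums.** Fix $h$, and let $g_k$ be the value of $g$ at the action played in episode $k$. We have $0\le g_k\le4\Delta$, and its conditional mean is at most $\sum_m2^{-m}\epsilon_m\lesssim\iota\epsilon$. Apply Lemma C.4 to $g_k$ and to the indicators of surprises. Together with Lemmas 6.2 and 6.3, this gives
$$\sum_kg_k\lesssim\iota G,\qquad \sum_kf_k\lesssim\iota G,\qquad \sum_k\mathrm{err}(z_k)\lesssim K\epsilon+\iota\Delta\lesssim\iota G.\tag{3}$$
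With probability at least $1-5H\delta$, the event $\mathcal G$, the bounds (3) and the implication in Lemma 6.4 hold for every $h$. We work on this event.

**One step.** Suppose that the hypothesis of that implication holds at step $h$. We have
$$\langle x(z),\omega\rangle=\bar Q^\star(z)-\big[\bar r(z)-w(z,\hat X(z))\big].$$
The bracket equals $\mathrm{err}(z)$ at cleared $z$ and lies in $[0,b^+(z)]$ at forced $z$. Therefore, for all $z$,
$$\bar Q^\star(z)-\mathrm{err}(z)\le Q(z)\le\bar Q^\star(z)+2\beta_V\|x(z)\|_{\Lambda_k^{-1}}+b^+(z).$$
The left inequality gives $\bar V^\star(C_h^k)\le\max_eQ(C_h^k,e)+f_k=Q(z_k)+g_k+f_k$. The right inequality then gives
$$\mathrm{gap}(z_k)\le f_k+g_k+2\beta_V\kappa_k+b^+(z_k).$$
Also, $\bar r(z_k)-w(z_k,X_h^k)\le b^+(z_k)$. We sum over $k$, using (3) and Lemmas 6.1 and 6.4. This yields $L_h\le c_2\iota^2B_h$, where $c_2$ does not depend on $c_0$.

**Induction.** Suppose that $L_l\le c_2\iota^2B_l$ for all $l>h$, and put $B_{H+1}=G$. By (3),
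$$\sum_k\mathrm{err}(z_k)+\sum_{l>h}L_l\lesssim\iota^2B_{h+1}.$$
For $c_0$ large enough, the left side is at most $B_h$. Hence $L_h\le c_2\iota^2B_h$ for every $h$.

So $\sum_{k,h}\mathrm{gap}_h(z_h^k)$ is at most a constant times $\iota^{2H+2}G$. The failure event contributes a bounded amount to $R^P$. Now apply (2). ∎

### A.3 Proof of Theorem 5.3

**Construction.** Let $m=\lfloor d/2\rfloor$ and $\varepsilon=\min\{\frac12,\ Hm^3/(2^{16}S)\}$. Take $\mathcal C=[m]$ and $\Upsilon=\{\pm1\}^m$. Padding with zeros where necessary, set
$$\psi(C,e)=\frac1{\sqrt2}\Big(\mathbf e_C,\frac e{\sqrt m}\Big),\qquad \mu_h(C')=\frac{\sqrt2}m(\mathbf 1,0).$$
All contexts after step 1 are then independent and uniform.

Number the agents on each side from $0$. The pair $(i,j)$ has *type* $t=\min\{m,\,1+((j-i)\bmod|J|)\}$ and feature $\phi=\mathbf e_t$. Every type $t\in[m]$ contains a matching of size $n$.

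Utilities vanish at step 1. For $h\ge2$ and $t\in[m]$, draw $s_{h,t}$ independently and uniformly from $\{\pm1\}^m$. At step $h$, a pair of type $t$ has surplus
$$\varepsilon\Big(\frac{\langle e,s_{h,t}\rangle}m-\frac12-\mathbf 1\{C\ne t\}\Big).$$
This is of the required bilinear form. Each of the $m$ nonzero columns of $\Theta$ has squared norm at most $\frac{\varepsilon^2}2(\frac{9m}4+1)$, and $|u|\le5\varepsilon/4$. So Assumption 3.1 holds.

Pairs of type $t\ne C$ have negative surplus. Hence
$$\bar r_h(C,e)=n\varepsilon\big(\langle e,s_{h,C}\rangle/m-1/2\big)_+,\qquad \max_e\bar r_h(C,e)=n\varepsilon/2 .$$
If $\bar r_h=0$, the oracle returns the empty outcome. Otherwise it returns a stable outcome of the market in which all pairs of type other than $C$ have $u=v=-1$. This outcome is also stable for the true utilities, and it depends only on $(C,e,s_{h,C})$.

**One block.** Fix $(h,t)$ with $h\ge2$, and write $s=s_{h,t}$. Condition on all other sign vectors, all contexts and the learner's random seed. Let $K_t$ be the number of episodes with $C_h=t$.

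A *probe* is a pair of type $t$ matched at step $h$. Probes within one matching are ordered in a fixed way. An action at step $h$ is *aligned* if $\langle e,s\rangle>m/4$. Let $N=\lfloor m^2/(256\varepsilon^2)\rfloor$.

Consider an auxiliary experiment with two changes:

- The oracle, if present, always returns the empty outcome at step $h$ in context $t$.
- All probes after the first $N$ return pure noise.

Let $T$ be the transcript of this experiment. Flipping one coordinate of $s$ changes the law of $T$ by at most $N\varepsilon^2/m^2$ in KL divergence. The coordinates of $s$ are independent, so the mutual information satisfies
$$\mathrm{MI}(s;T)\le\sum_{l=1}^m\mathrm{MI}(s_l;T\mid s_{-l})\le\frac{N\varepsilon^2}m\le\frac m{256}.$$

Let $F$ be the union of the following events, where the last is included only if there is an oracle.

1. More than $N/2$ of the first $N$ probes occur under aligned actions.
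2. More than $K_t/2$ of the episodes with $C_h=t$ use an aligned action.
3. Some episode with $C_h=t$ uses an aligned action.

If $s$ were independent of $T$, Hoeffding's inequality would make each action aligned with probability at most $e^{-m/32}$. By Markov's inequality and a union bound, $F$ would have probability at most $4e^{-m/32}$ without the oracle, and at most $(4+K)e^{-m/32}$ with it. For small enough $c$, the relevant bound is at most $e^{-m/64}$. Data processing for KL divergence now gives, in the auxiliary experiment,
$$\mathbb P(F)\le\frac{\mathrm{MI}(s;T)+\log2}{m/64}\le\frac12,$$
again for small enough $c$.

Run the real and auxiliary experiments with the same noise. Outside $F$, they agree until the feedback from probe $N+1$ is received. In the real experiment, let $\ell^M$ be the sum of the negative parts of the surpluses of all probes. Let $\ell^P$ be the sum of $n\varepsilon/2-\bar r_h(z_h^k)$ over episodes with $C_h=t$. Outside $F$ there are two cases.

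- There are at least $N$ probes. At least $N/2$ of them have surplus at most $-\varepsilon/4$, so $\ell^M\ge N\varepsilon/8$.
- There are fewer than $N$ probes. Then the experiments coincide, so $\ell^P\ge K_tn\varepsilon/4$.

Now remove the conditioning. Since $K\ge32m$, Chebyshev's inequality gives $K_t\ge K/(2m)$ with probability at least $7/8$. Therefore
$$\mathbb E\Big[\frac{8\,\ell^M}{N\varepsilon}+\frac{8m\,\ell^P}{Kn\varepsilon}\Big]\ge\frac38 .$$

**Summing over blocks.** Deleting the pairs of negative surplus from a matching leaves a matching. By Lemma 3.2(1), the sum of $\ell^M$ over all blocks is therefore at most the total instability. The expected sum of $\ell^P$ is the average of $R^P$ over the random signs, which we denote $R^P_{\rm av}$. There are $(H-1)m\ge Hm/2$ blocks, so
$$\frac{8S}{N\varepsilon}+\frac{8mR^P_{\rm av}}{Kn\varepsilon}\ge\frac{3Hm}{16}.$$
Since $N\ge m^2/(512\varepsilon^2)$, the first term is at most $2^{12}S\varepsilon/m^2\le Hm/16$. Thus $R^P_{\rm av}\ge HnK\varepsilon/64$, which proves the theorem. ∎

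### A.4 Proof of Theorem 5.4

Fix $\Delta\in(0,1]$. We construct a learner with
$$R^M\le\tilde{\mathcal O}(d^3Hn/\Delta),\qquad R^P\le4HK\Delta+\tilde{\mathcal O}\big(n(dH)^{5/2}\sqrt K\big).\tag{4}$$
The theorem follows by choosing $\Delta$ so that the first bound equals $S$. The notation in this subsection is separate from that of Section 4.

**The learner.** Phase $m=1,2,\dots$ has $2^m$ episodes, except that the last phase may be shorter. For each step $h$, whose index we drop, the learner keeps:

- upper bounds $\bar u,\bar v$, initially $1$, with matching weights $\bar w$;
- an accuracy $\sigma(z)$, initially $3n$.

These change only between phases. Put $\sigma^+=\sigma\mathbf 1\{\sigma>\Delta\}$.

Within a phase, let $\Sigma=d^{-2}\mathbf I+\sum\Phi\Phi^\top$, summed over the pairs forced at step $h$ in that phase. Let $\Sigma_\circ$ be a copy of $\Sigma$ that is refreshed after an episode whenever $\det\Sigma>2\det\Sigma_\circ$. Each step has at most $d^2\log_2(1+nK)$ refreshes per phase. The refreshes of all steps divide the phase into $\tilde{\mathcal O}(Hd^2)$ *segments*. At the start of each segment, the learner does the following, with $\beta$ as specified below.

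1. It sets $\kappa=\min\{2,2\beta\|\Phi\|_{\Sigma_\circ^{-1}}\}$ and $b(z,X)=2\sum_{(i,j)\in X}\kappa(z,i,j)$. It takes $(X(z),\tau(z))$ stable for $(\bar u+4\kappa,\bar v+4\kappa)$. Thus $X(z)$ maximizes $\bar w+4b$.
2. It *marks* $z$ for the rest of the phase if $4b(z,X(z))\le\sigma(z)$. It sets $U(z)=\sigma^+(z)\mathbf 1\{z\text{ is unmarked}\}$.
3. It starts a fresh copy of the algorithm in Lemma C.5 to choose the actions. The known reward is $\max_X\bar w(z,X)+4U(z)\in[0,14n]$.

The learner forces $(X(z),\tau(z))$ if $U(z)>0$, and clears otherwise.

At the end of a phase, it halves $\sigma$ at all marked $z$. It computes the ridge estimate $\hat\theta$ from that phase's forced pairs, and replaces $\bar u$ by
$$\min\big\{\bar u,\ (\langle\Phi,\hat\theta\rangle+\beta\|\Phi\|_{\Sigma^{-1}})_{[-1,1]}\big\}.$$
It updates $\bar v$ in the same way.

**Confidence bounds.** No decision within a phase uses that phase's utility noise, so we may condition on the design. For fixed $x$, the error $\langle x,\hat\theta-\theta\rangle$ is a $\|x\|_{\Sigma^{-1}}$-subgaussian variable plus a bias of size at most $\|x\|_{\Sigma^{-1}}$.

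For each pair $(i,j)$, take a $\frac12$-net of size at most $5^d$ in the $\|\cdot\|_{\Sigma^{-1}}$-unit sphere of $\mathbb R^d\otimes\phi(i,j)$. A union bound over the nets, pairs, steps and phases gives $|\langle\Phi,\hat\theta-\theta\rangle|\le\beta\|\Phi\|_{\Sigma^{-1}}$ everywhere, with $\beta^2=\tilde{\mathcal O}(d)$. The same holds for $\gamma$.

By Lemma 3.2(3), we always have $\mathrm{SI}\le40n$. We choose the failure probabilities in this proof to sum to at most $1/(40nHK)$. Failures then add at most $1$ to either regret, and we work outside them.

**An invariant.** We claim that, for all $z$ and $X$,
$$w(z,X)\le\bar w(z,X)\le\tfrac12\big(w(z,X)+\bar r(z)\big)+\sigma(z).\tag{5}$$
The left inequality follows from the confidence bounds. The right one holds initially, and it persists at unmarked $z$ because $\bar w$ never increases. At the moment when $z$ is marked, every $X$ satisfies
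$$w(z,X)+4b(z,X)\le\bar w(z,X(z))+4b(z,X(z))\le\bar r(z)+2\sigma(z).$$
The final $\Sigma$ dominates the $\Sigma_\circ$ in use at that moment. So the updated $\bar w$ is at most $w+b\le w+\frac14(\bar r-w)+\frac\sigma2$. This proves (5) with the halved accuracy.

**Instability.** Consider a forced step, with all weights evaluated at $(z,X(z))$. We have $4b>\sigma>\Delta$ and $\bar r\le\bar w+4b$. Substituting into (5) gives $\bar w-w\le4b+2\sigma\le12b$. By Lemma 3.2(2), $\mathrm{SI}\le16b$.

Fix $h$ and an interval of episodes with the same $\Sigma_\circ$. For $A\succeq0$ we have $\det(\mathbf I+A)\ge1+\operatorname{tr}A$. Hence $\|\Phi\|^2_{\Sigma_\circ^{-1}}$ sums to at most $1$ over the pairs forced before the last episode of the interval. By Cauchy–Schwarz, those forced steps have $\sum b^2\le16\beta^2n$. The last episode has $b\le4n$.

We can now use either $b\le4b^2/\Delta$ or Cauchy–Schwarz. Over the forced steps at $h$ in a phase of length $N$, they give
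$$\sum b\le\tilde{\mathcal O}(d^3n/\Delta)\qquad\text{and}\qquad\sum b\le\tilde{\mathcal O}(d^{3/2}n\sqrt N).\tag{6}$$
Summing the first bound over steps and phases proves the first half of (4).

**Planner's regret.** For a planner's policy $\pi$ and functions $f=(f_h)$, write $f(\pi)=\mathbb E_\pi\sum_hf_h(z_h)$. Put $\mathrm{Gap}(\pi)=\bar V_1^\star(C_1)-\bar r(\pi)$. Let $\pi_k$, $U^k$ and $r^k$ be the policy, the function $U$ and the known reward in episode $k$.

There is $P=\tilde{\mathcal O}(n(dH)^{5/2})$, with $P\ge3nH$, such that every phase of length $N$ satisfies
$$\sum_k\big[\max_\pi r^k(\pi)-r^k(\pi_k)\big]+4\sum_kU^k(\pi_k)\le P\sqrt N.\tag{7}$$
For the first sum, apply Lemma C.5 to each segment and use Cauchy–Schwarz. For the second, use Lemma C.4, the bound $U\le4b$ at forced steps, and the second bound in (6).

We prove by induction that, in phase $m$, every $\pi$ satisfies
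$$\sigma^+(\pi)\le\tfrac12\mathrm{Gap}(\pi)+\varepsilon_m,\qquad\text{where }\varepsilon_m=H\Delta+2P\,2^{-m/2}.\tag{8}$$
This holds for $m=1$. Suppose that it holds in phase $m$, and let $U$ be the last function $U^k$ of that phase. Then $U\le U^k$ throughout the phase. By (5), $\bar r\le\max_X\bar w\le\bar r+\sigma^++\Delta$. Inserting these facts and (8) into (7) gives, for every $\pi$,
$$4N\,U(\pi)+\tfrac12\sum_k\mathrm{Gap}(\pi_k)\le N\big(\mathrm{Gap}(\pi)+\varepsilon_m+H\Delta\big)+P\sqrt N.\tag{9}$$

The updated $\sigma^+$ is at most $(\sigma^++U)/2$ pointwise. By (8), and (9) with $N=2^m$, its value at $\pi$ is at most
$$\tfrac38\mathrm{Gap}(\pi)+\tfrac34H\Delta+\tfrac{11}8P\,2^{-m/2}.$$
Since $11/8<\sqrt2$, this proves (8) for phase $m+1$.

Finally, take $\pi$ optimal in (9). The regret in phase $m$ is at most $4NH\Delta+6P\,2^{m/2}$. Summing over phases proves the second half of (4). ∎

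## B Proof of Lemmas

### B.1 Proof of Lemma 6.1

Since $\Sigma\succeq n\mathbf I$, every matching has $\sum\|\Phi\|^2_{\Sigma^{-1}}\le1$. Hence $b\le8\beta\sqrt n\le\Gamma$, and nothing is forced if $\Delta\ge\Gamma$.

At a forced step, let $t_k$ be this sum for the implemented matching. The update multiplies $\det\Sigma$ by at least $1+t_k\ge e^{t_k/2}$. So $\sum_kt_k\le2D\log(1+K)$. The first claim now follows from
$$b^+(z_k)\le b^+(z_k)^2/\Delta\le64\beta^2nt_k/\Delta .$$

On $\mathcal G_k$ we have $\tilde u\ge u$, $\tilde v\ge v$ and $w+b/2\le\tilde w\le w+b$. The claim for forced $z$ follows from Lemma 3.2.

Let $z$ be cleared, and suppress it in the notation. If $X$ has maximum weight, then
$$\bar r+b(X)/2\le\tilde w(X)\le\tilde w(\tilde X)\le\bar r+\Delta .$$
So $b(X)\le2\Delta$ and $\tilde w(X)-b(X)\ge\bar r-\Delta\ge\tilde w(\tilde X)-2\Delta$. That is, $X\in\mathcal X$. Conversely, every $X\in\mathcal X$ has $w(X)\ge\tilde w(X)-b(X)\ge\tilde w(\tilde X)-2\Delta\ge\bar r-2\Delta$. ∎

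### B.2 Proof of Lemma 6.2

At a cleared step, put $a=a(z,X^\star)-a(z,\hat X(z))$. Then $\|a\|\le2n$ and $\langle a,\vartheta\rangle=\mathrm{err}(z)\ge0$. So $\mathcal E$ always contains the ball of radius $\eta$ about $\vartheta$. Its volume never increases.

On $\mathcal G$ we have $X^\star\in\mathcal X(z)$, and hence $\langle a,\hat\vartheta\rangle\le0$. At a surprise,
$$r:=\max_{x\in\mathcal E}\langle a,x-\hat\vartheta\rangle\ge\langle a,\vartheta\rangle\ge\epsilon/2=4nD\eta .$$
Every $x$ in the set (1) therefore satisfies $\langle a,x-\hat\vartheta\rangle\ge-2n\eta\ge-r/(2D)$. By Lemma C.3, the volume shrinks by a factor depending only on $D$. Since $\epsilon\ge1/K$, the number of surprises is $\lesssim\log(1+2d/\eta)\lesssim\iota$. ∎

### B.3 Proof of Lemma 6.3

Assume $f_k>\epsilon$, and let $z^\circ=(C,e^\circ)$ attain the maximum defining $f_k$. Then $z^\circ$ is cleared and $\epsilon<\mathrm{err}(z^\circ)\le2\Delta$. Choose $m$ with $\epsilon_m/2<\mathrm{err}(z^\circ)\le\epsilon_m$. Both $g(e^\circ)$ and $f_k$ are at most $\epsilon_m$.

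Let $X$ have maximum weight at $z^\circ$, and let $X'=\hat X(z^\circ)$. By Lemma 6.1, $e^\circ\in A_m(X,X')$. Consider
$$\ell(e)=w((C,e),X)-w((C,e),X').$$
This is a linear function of $\psi(C,e)$, and $\ell(e^\circ)>\epsilon_m/2$. On $A_m(X,X')$ both matchings are candidates, so $|\ell|\le2\Delta$ there. By Lemma C.2, some $e\in T_m\cap A_m(X,X')$ has
$$\ell(e)\ge\frac{\epsilon_m}2-\frac{\epsilon_m}{16\Delta}\cdot4\Delta=\frac{\epsilon_m}4\ge\frac\epsilon2 .$$
The prediction at this action is $X'$, so $\mathrm{err}(C,e)\ge\ell(e)$. Playing $e$ is therefore a surprise.

We have $|T_m|\lesssim(\Delta/\epsilon_m)^p$, $(\epsilon/\Delta)^p=1/K$ and $p\ge2$. It follows that
$$q_k\ge\frac{2^{-m}}{|T_m|}\gtrsim\frac\epsilon{\epsilon_m}\Big(\frac{\epsilon_m}\Delta\Big)^p=\frac1K\Big(\frac{\epsilon_m}\epsilon\Big)^{p-1}\ge\frac{f_k}{K\epsilon}.\qquad∎$$

### B.4 Proof of Lemma 6.4

We have $\alpha_k\kappa_k^2\le1$, so the determinant argument of B.1 gives $\sum_k\alpha_k\kappa_k^2\lesssim\iota$. By Cauchy–Schwarz, the episodes with $\alpha_k=1$ contribute $\lesssim\sqrt{K\iota}$ to $\sum_k\kappa_k$. In all other episodes, $\kappa_k=B_h\alpha_k\kappa_k^2$. Since $B_h\ge\sqrt K$, the first claim follows.

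Next, use the identity $\bar r_l(z_l)=\bar V_l^\star(C_l)-\mathrm{gap}_l(z_l)-\mathbb P_l\bar V^\star_{l+1}(z_l)$ for $l>h$. It gives $y_k=\langle x_k,\omega\rangle+\xi_k+\chi_k$, where
$$\chi_k=\mathrm{err}(z_k)-\sum_{l>h}\big[\mathrm{gap}_l(z_l^k)+\bar r_l(z_l^k)-w_l(z_l^k,X_l^k)\big].$$
The term $\xi_k$ is the total observation noise in steps $h,\dots,H$, plus
$$\sum_{l>h}\big[\bar V_l^\star(C_l^k)-\mathbb P_{l-1}\bar V_l^\star(z_{l-1}^k)\big].$$
It is a sum of boundedly many subgaussian martingale differences. Given the history up to the choice of $e_h^k$, it is therefore subgaussian with parameter $\lesssim1$.

By the definition of $\hat\omega_k$,
$$\|\hat\omega_k-\omega\|_{\Lambda_k}\le(n+1)\|\omega\|+\Big\|\sum_{t<k}\alpha_tx_t\xi_t\Big\|_{\Lambda_k^{-1}}+\sum_{t<k}\alpha_t\kappa_t|\chi_t| .$$
The first term is $\lesssim1$ by Assumption 3.1. For the second, apply Lemma C.1 to $\sqrt{\alpha_t}x_t$ and $\sqrt{\alpha_t}\xi_t$. With probability at least $1-\delta$, it is $\lesssim\sqrt\iota$ for all $k$. The third is at most $\sum_t|\chi_t|/B_h$, which is at most $1$ under the stated hypothesis. A large enough $c_1$ completes the proof. ∎

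## C Auxiliary Lemmas

**Lemma C.1 (Abbasi-Yadkori et al., 2011, Theorems 1 and 2).** Let $x_t$ be predictable vectors, and let $\xi_t$ be adapted and conditionally $R$-subgaussian. Put $\Lambda_t=\lambda\mathbf I+\sum_{s<t}x_sx_s^\top$. With probability at least $1-\delta$, for all $t$,
$$\Big\|\sum_{s<t}x_s\xi_s\Big\|_{\Lambda_t^{-1}}\le R\sqrt{\log\frac{\det\Lambda_t}{\det(\lambda\mathbf I)}+2\log\frac1\delta}.$$
On this event, the ridge estimate from responses $\langle x_s,\theta\rangle+\xi_s$ has $\Lambda_t$-norm error at most the right side plus $\sqrt\lambda\|\theta\|$.

**Lemma C.2 (Kernels; Agarwal et al., 2004).** For every $q$ there is a constant $c_q$ with the following property. Let $A\subset\mathbb R^q$ be finite and nonempty, and let $\rho\in(0,1)$. Then there is $A'\subseteq A$ with $|A'|\le c_q\rho^{-(q-1)/2}$ such that every affine function $\ell$ satisfies
$$\max_{A'}\ell-\min_{A'}\ell\ge(1-\rho)\big(\max_A\ell-\min_A\ell\big).$$
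In particular, $\max_{A'}\ell\ge\max_A\ell-\rho(\max_A\ell-\min_A\ell)$. We call $A'$ a kernel of accuracy $\rho$. The empty set is its own kernel.

**Lemma C.3 (Shallow Cuts; see Bland et al., 1981).** For $D\ge2$ there is $\rho_D<1$ with the following property. Let $\mathcal E\subset\mathbb R^D$ be an ellipsoid with center $x_0$, let $a\ne0$, and put $r=\max_{x\in\mathcal E}\langle a,x-x_0\rangle$. Then $\{x\in\mathcal E:\langle a,x-x_0\rangle\ge-r/(2D)\}$ is contained in an ellipsoid of volume at most $\rho_D\operatorname{vol}(\mathcal E)$.

**Lemma C.4.** Let $Y_1,\dots,Y_N\in[0,M]$ be adapted, with conditional means $\bar Y_k$. Each of the following holds with probability at least $1-\delta$:
$$\sum Y_k\le2\sum\bar Y_k+M\log(1/\delta),\qquad\sum\bar Y_k\le2\sum Y_k+2M\log(1/\delta).$$

*Proof.* Scale to $M=1$. On $[0,1]$ we have $e^y\le1+2y$ and $e^{-y}\le1-y/2$. So $\exp\sum(Y_k-2\bar Y_k)$ and $\exp\sum(\bar Y_k/2-Y_k)$ are supermartingales. Apply Markov's inequality. ∎

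**Lemma C.5 (from Jin et al., 2020, Theorem 3.1).** Under our transition model, fix any known rewards $r_h(z)\in[0,M]$. There is an algorithm that uses only the observed contexts and has the following guarantee. With probability at least $1-\delta$, simultaneously for all $t\le K$, its first $t$ policies have total suboptimality $\tilde{\mathcal O}(M\sqrt{d^3H^4t})$. Here $\tilde{\mathcal O}$ also hides powers of $\log(1/\delta)$.

*Proof.* Include $h$ in the state and use the features $(\psi(z),r_h(z)/M)/\sqrt2$, padded to dimension $2d$. With rewards $r_h/M$, this is a normalized linear MDP. For such MDPs, the cited theorem gives the bound for LSVI-UCB with a prescribed number of episodes. Restart it on blocks of doubling length and take a union bound. ∎
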